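# On the hidden convexity of the optimal feedforward torque control problem: Coordinates, cones and exceptional machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The torque of an anisotropic synchronous machine is an indefinite quadratic function of the current, so the computation of optimal reference currents is regarded as a non-convex problem. This paper asks whether the non-convexity belongs to the machine or only to the coordinates. The question is answered for steady-state operation with affine flux linkage, including stator resistance and cross-coupling inductance. For non-zero magnet flux, one explicit change of coordinates on a half-plane makes the torque linear and the squared magnitudes of current, flux and voltage convex. The resulting convex problem is exact for all speeds and limits *if and only if* the magnet flux avoids four explicit sectors. Inverse-saliency permanent-magnet machines and magnet-assisted reluctance machines avoid them for *every* cross-coupling. Strictly outside the sectors, the optimal reference is unique and continuous across all operation strategies. Inside them, it jumps at an explicit speed for suitable limits. For machines with a field winding, a necessary and sufficient condition for exactness of the semidefinite relaxation is obtained, provided that costs and limits depend on stator current and flux only through their magnitudes and the torque.

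## Notation

$\|\cdot\|$: Euclidean norm. $\boldsymbol I_2$: identity matrix. $\boldsymbol J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. $\jmath$: imaginary unit. $\bar z$: complex conjugate. $x_+:=\max(x,0)$. $\operatorname{int}$, $\partial$, $\operatorname{conv}$: interior, boundary, convex hull. "Mixture": finitely supported probability measure, with mean value $\langle\cdot\rangle$. KKT: Karush–Kuhn–Tucker. MTPC, MTPV, MTPF: Maximum Torque per Current, Voltage, Flux.

## I. Introduction

A feedforward torque controller converts a torque request into a current which respects the limits of the drive and minimizes its losses. Eldeeb, Hackl, Horlbeck and Kullick [1], [2] expressed this problem by quadrics, keeping stator resistance and cross-coupling. They point out that the torque is not convex [1, Remark II.4], split the problem into five operation strategies, and reduce each to a quartic. The case without cross-coupling is treated in [3], and iron losses and local linearization in [4].

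Convex optimization was applied to brushless and induction motors in [5], [6]. The closest work is [7], where a semidefinite relaxation is used for wound-rotor machines at the voltage limit. It reports rank-based guarantees for a related problem, but exactness of its own relaxation is checked numerically and a formal certification is left as future work.

General results on quadratic programs do not decide the matter. The S-lemma covers one constraint [8]. With two constraints a gap can occur, and the exact tests in [9], [10] require the relaxation of each instance to be solved first. Sign conditions [11] cover special cases, such as torque maximization under current and flux limits with inverse saliency and no cross-coupling. The criterion in [12] concerns homogeneous forms.

Hence the following question is posed: *for which machines is the problem convex in suitable coordinates, for all speeds, torques and limits at once?* For anisotropic machines with affine flux linkage at steady state, the contributions are:

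(i) A normal form for non-zero magnet flux, in which the torque is linear and all other quadrics of interest are convex (Theorem III.1).

(ii) One inequality in the machine parameters which is equivalent both to exactness of the convex relaxation and to convexity of the minimal copper loss in the torque, for all speeds and limits (Theorem IV.1).

(iii) Where this inequality is strict, a linear root selection rule and continuity of the optimal reference. Where it fails, an unavoidable jump for suitable limits (Theorems IV.3 and IV.4).

(iv) The corresponding classification for machines with a field winding (Theorem IV.5). It answers the exactness question of [7] for one affine model with isotropic stator iron losses.

Convexification by squaring variables is a known idea [13], as is the study of exactness through minimizers of the Lagrangian. Here one *complex* variable is squared, as in Levi-Civita's regularization.

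Section II states the problem, Section III introduces the coordinates, and Section IV presents the results. All proofs are given in Appendices A–D.

## II. Problem formulation

### A. Steady-state machine model

**Assumption II.1.** *The flux linkage is $\boldsymbol\psi=\boldsymbol L\boldsymbol i+\boldsymbol p$, with constant $\boldsymbol L=\left[\begin{smallmatrix}L_d&L_{\rm m}\\L_{\rm m}&L_q\end{smallmatrix}\right]$ and constant magnet flux (or offset) $\boldsymbol p\in\mathbb R^2$. The eigenvalues of $\boldsymbol L$ satisfy $L_1>L_2>0$. The stator resistance is $R>0$.*

The isotropic case $L_1=L_2$ is omitted because its torque is already linear in the current. The torque, divided by $3/2$ times the pole pair number, is $m=\boldsymbol i^\top\boldsymbol J\boldsymbol\psi$. At electrical speed $\omega$ the voltage is $\boldsymbol u=R\boldsymbol i+\omega\boldsymbol J\boldsymbol\psi$, so

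$$\|\boldsymbol u\|^2=R^2\|\boldsymbol i\|^2+2R\omega m+\omega^2\|\boldsymbol\psi\|^2.\tag{1}$$

### B. Operation constraints and optimal references

For limits $\hat\imath,\hat u>0$, let $\mathbb S:=\{\boldsymbol i\mid\|\boldsymbol i\|\le\hat\imath,\ \|\boldsymbol u\|\le\hat u\}$. The minimal copper loss at torque $\tau$ is proportional to

$$V(\tau):=\min\{\|\boldsymbol i\|^2\mid \boldsymbol i\in\mathbb S,\ m(\boldsymbol i)=\tau\},\qquad\min\emptyset:=\infty.\tag{2}$$

An *optimal reference* for the request $m_{\rm ref}$ minimizes $|m-m_{\rm ref}|$ on $\mathbb S$ and has the least norm among these minimizers. No operation strategy is selected in advance.

More generally, a *machine quadric* is a function

$$a\|\boldsymbol i\|^2+b\|\boldsymbol\psi\|^2-2\sigma m+d,\qquad a,b\ge0,\quad\sigma,d\in\mathbb R.\tag{3}$$

A *reference problem* minimizes one machine quadric subject to finitely many others being non-positive. This covers (2), MTPC, MTPV, MTPF, torque maximization, upper bounds on input power, and iron losses proportional to $\|\boldsymbol\psi\|^2$.

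### C. Hidden convexity

Every reference problem has a linear cost and linear constraints on the speed-independent set

$$\mathbb K:=\{(m(\boldsymbol i),s_1,s_2)\mid \boldsymbol i\in\mathbb R^2,\ s_1\ge\|\boldsymbol i\|^2,\ s_2\ge\|\boldsymbol\psi\|^2\}.$$

The *semidefinite (Shor) relaxation* replaces $(1,\boldsymbol i^\top)^\top(1,\boldsymbol i^\top)$ by a positive semidefinite matrix with first entry one. Such a matrix prescribes a mean and a covariance, and so is the moment matrix of a mixture. The relaxation therefore replaces $\mathbb K$ by $\operatorname{conv}\mathbb K$. It is called *exact* if the optimal value, possibly infinite, is unchanged.

## III. Mathematical preliminaries: Convex coordinates

### A. Principal axes

Rotations commute with $\boldsymbol J$, so $\boldsymbol L=\operatorname{diag}(L_1,L_2)$ may be assumed. Vector components with indices $1,2$ refer to these axes. Define

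$$\begin{aligned}
&\Delta:=L_1-L_2,\qquad \Sigma:=L_1+L_2,\qquad D:=L_1L_2,\qquad N:=L_2p_1^2+L_1p_2^2,\\
&a_0:=L_1^2p_2^2-L_2^2p_1^2,\qquad b_0:=p_1^2-p_2^2,\qquad\sigma_0:=\Sigma p_1p_2,\qquad \xi_0:=N/\Sigma .
\end{aligned}$$

Expansion gives

$$a_0+Db_0=\Delta N,\qquad \sigma_0^2-a_0b_0=N^2.\tag{4}$$

The machine is called *exceptional* if $a_0b_0>0$. By (4), both factors are then positive. The exceptional machines thus form the four sectors

$$\boxed{\,1<|p_1/p_2|<L_1/L_2\,}\tag{5}$$

### B. Normal form

The new coordinates are the torque $m$ and $n:=\|\boldsymbol\psi\|^2-D\|\boldsymbol i\|^2$, combined into

$$\boxed{\,w:=n+2\jmath\sqrt D\,m\,}$$

For $\boldsymbol p\ne\boldsymbol 0$ and any $w\in\mathbb C$, put

$$\zeta:=\sqrt{L_2}\,p_1-\jmath\sqrt{L_1}\,p_2,\qquad W:=\frac{\Delta\bar\zeta^2w+N^2}{D},\qquad\rho(w):=\frac{|W|+\operatorname{Re}W}{2},$$

$$G(w):=\frac{1}{\Delta N}\Big(\frac\Sigma\Delta\big[(\sqrt{\rho(w)}-\xi_0)_+^2-\xi_0^2\big]-b_0n+2\sigma_0m\Big),\qquad F(w):=n+D\,G(w).\tag{6}$$

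Finally, define the half-plane

$$\boxed{\,\mathbb H:=\{\boldsymbol i\mid \boldsymbol p^\top(2\boldsymbol L-\Sigma\boldsymbol I_2)\,\boldsymbol i+\boldsymbol p^\top\boldsymbol L\boldsymbol p/\Sigma\ge0\}\,}\tag{7}$$

**Theorem III.1** (Normal form)**.** *Let Assumption II.1 hold and $\boldsymbol p\ne\boldsymbol 0$.*

*(a) $G$ and $F$ are convex and continuously differentiable on $\mathbb C\cong\mathbb R^2$.*

*(b) $\|\boldsymbol i\|^2\ge G(w(\boldsymbol i))$ and $\|\boldsymbol\psi\|^2\ge F(w(\boldsymbol i))$. Both are equalities on $\mathbb H$, and both are strict elsewhere.*

*(c) The map $\boldsymbol i\mapsto w$ is a bijection from $\mathbb H$ onto $\{\rho\ge\xi_0^2\}$ with non-singular Jacobian. It maps the line $\partial\mathbb H$ onto the parabola $\rho=\xi_0^2$. With the principal square root, its inverse is*

$$z=\frac{\sqrt{DW}}{\bar\zeta},\qquad i_1=\frac1\Delta\Big(\frac{\operatorname{Re}z}{\sqrt{L_1}}-p_1\Big),\qquad i_2=\frac1\Delta\Big(\frac{\operatorname{Im}z}{\sqrt{L_2}}+p_2\Big).$$

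Substituting $G$ and $F$ for $\|\boldsymbol i\|^2$ and $\|\boldsymbol\psi\|^2$ therefore relaxes any reference problem to a convex problem in two variables. It remains to decide when nothing is lost.

## IV. Convexity and the operation strategies

### A. The convexity criterion

**Theorem IV.1.** *Under Assumption II.1, the following are equivalent:*

*(i) The machine is not exceptional, i.e. $a_0b_0\le0$.*

*(ii) $\mathbb K$ is convex.*

*(iii) The semidefinite relaxation of every reference problem is exact.*

*(iv) $V$ is a convex function of the torque for all $\omega$, $\hat u$ and $\hat\imath$.*

*If these hold and $\boldsymbol p\neq\boldsymbol 0$, the substitution of $G$ and $F$ is also exact:*

$$\mathbb K=\{(m,s_1,s_2)\mid \exists n:\ G(w)\le s_1,\ F(w)\le s_2\}.\tag{8}$$

To evaluate (i) in the $(d,q)$-frame, note that $\Delta b_0=\boldsymbol p^\top(2\boldsymbol L-\Sigma\boldsymbol I_2)\boldsymbol p$, $N=\boldsymbol p^\top(\Sigma\boldsymbol I_2-\boldsymbol L)\boldsymbol p$ and $\Delta^2=(L_d-L_q)^2+4L_{\rm m}^2$. By (4), a machine with $\boldsymbol p=(\psi_{\rm pm},0)^\top\ne\boldsymbol 0$ is exceptional if and only if

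$$\boxed{\,0<L_q^2\,(L_d-L_q)<L_{\rm m}^2\,(L_d+3L_q)\,}\tag{9}$$

| machine | $\boldsymbol p^\top$ | result |
|---|---|---|
| permanent-magnet, $L_d<L_q$ | $(\psi_{\rm pm},0)$ | $a_0b_0<0$ for every $L_{\rm m}$ |
| magnet-assisted reluctance, $L_d>L_q$ | $(0,-\psi_{\rm pm})$ | $a_0b_0<0$ for every $L_{\rm m}$ |
| magnet-enhanced reluctance, $L_d>L_q$ | $(\psi_{\rm pm},0)$ | exceptional exactly when (9) holds |
| reluctance | $(0,0)$ | $a_0b_0=0$, never exceptional |

Table I: *Classification of the machine types considered in [1].*

**Remark IV.2** (Second-order cone form)**.** *The square bracket in (6) equals*
$$\min\{\lambda-2\xi_0\mu\mid\mu^2\le\lambda,\ |W|\le2\lambda-\operatorname{Re}W\}.$$
*Hence (8) needs only two three-dimensional second-order cones. Optimal torque sharing among several such machines, or over a quasi-static drive cycle with given speeds, is thus a second-order cone program whenever costs and constraints are sums of machine quadrics. No convex fit of a loss map is required.*

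### B. Selection of the optimal root

The quartics of [1] yield up to four candidates. The MTPC, MTPV and MTPF hyperbolas are the sets on which $\nabla m$ is parallel to the gradient of $\|\boldsymbol i\|^2$, $\|\boldsymbol u\|^2$ and $\|\boldsymbol\psi\|^2$, respectively.

**Theorem IV.3.** *Let Assumption II.1 hold and $\boldsymbol p\ne\boldsymbol 0$.*

*(a) Every KKT point of a reference problem which lies in $\operatorname{int}\mathbb H$ is a global optimum, even if the machine is exceptional.*

*(b) If $a_0b_0<0$, each of the three hyperbolas meets each curve $m=\tau$ in exactly one point of $\operatorname{int}\mathbb H$. This point is the unique optimum of that strategy at torque $\tau$ when the limits are disregarded.*

The test (7) is the same for all strategies and does not depend on speed, resistance or limits.

### C. Continuity and jumps of the optimal reference

**Theorem IV.4.** *Let Assumption II.1 hold.*

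*(a) If $a_0b_0<0$, the optimal reference is unique and lies in $\operatorname{int}\mathbb H$. It is continuous in $(m_{\rm ref},\omega,\hat u,\hat\imath)$ on the set of parameters with $\mathbb S\ne\emptyset$.*

*(b) If $a_0b_0>0$, then for every sufficiently large $\hat u$ there are $\hat\imath$ and $m_{\rm ref}$ for which the optimal references have different one-sided limits at the speed*

$$\boxed{\,\omega_0:=R\sqrt{b_0/a_0}\,}$$

The jump occurs in MTPV operation. For a magnet on the $d$-axis, (9) requires $L_{\rm m}\ne0$, and $\omega_0$ is proportional to $R$. This jump therefore involves both parameters which are retained in [1] and often neglected elsewhere. Uniqueness is not claimed for $a_0b_0=0$: in a reluctance machine, $\boldsymbol i$ and $-\boldsymbol i$ are equally good.

### D. Machines with a field winding

Let now $\boldsymbol\psi=\boldsymbol L\boldsymbol i+\boldsymbol p+f\boldsymbol r$, with field current $f\in\mathbb R$ and constant $\boldsymbol r\ne\boldsymbol 0$. Machine quadrics may contain an additional term $cf^2$ with $c\ge0$. The set $\mathbb K_{\rm f}\subset\mathbb R^4$ is defined like $\mathbb K$, with the additional coordinate $s_3\ge f^2$. The complement of the sectors (5) is the union of the two double cones

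$$\mathbb E_1:=\{\boldsymbol e\mid L_1|e_2|\le L_2|e_1|\},\qquad\mathbb E_2:=\{\boldsymbol e\mid |e_1|\le|e_2|\}.$$

**Theorem IV.5.** *Let $L_1>L_2>0$ and $\boldsymbol r\ne\boldsymbol 0$. The semidefinite relaxation of every reference problem is exact if and only if $\mathbb K_{\rm f}$ is convex. This is the case if and only if*

*(a) $\boldsymbol p,\boldsymbol r\in\mathbb E_1$, or (b) $\boldsymbol p,\boldsymbol r\in\mathbb E_2$, or (c) $\boldsymbol p\ne\boldsymbol 0$ and $\boldsymbol r$ lie on different principal axes.*

*If $\boldsymbol p$ and $\boldsymbol r$ lie in the same convex half of $\mathbb E_1$ or of $\mathbb E_2$, exactness persists under the constraint $f\ge0$, relaxed as $\langle f\rangle\ge0$.*

In particular, the standard linear wound-rotor model ($\boldsymbol p=\boldsymbol 0$, $L_{\rm m}=0$, $\boldsymbol r$ on the $d$-axis) has an exact relaxation with all limits imposed simultaneously.

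**Remark IV.6** (Scope)**.** *All results concern one affine model on the whole current space. The direction-dependent iron losses and the cell boundaries of the piecewise affine model in [7] are not covered. No global statement on nonlinear flux maps is made.*

### E. Illustration

*1) The 400 W machine of [1].* Here $L_d=60$ mH, $L_q=80$ mH, $L_{\rm m}=0.5$ mH and $\psi_{\rm pm}=0.23$ Wb, so $a_0b_0<0$. After rounding, the root test reads $i_d<4.93\,{\rm A}+0.05\,i_q$.

*2) A jump.* In normalized units, let $\boldsymbol L=\operatorname{diag}(7,1)$, $\boldsymbol p=(15,3)^\top$ and $R=1$. Then $a_0=b_0=216$, $\omega_0=1$, and $\partial\mathbb H$ is the line $i_2=5i_1+11$. Take $\hat u^2=872$ and an inactive current limit. As $\omega$ increases through $1$, the current of maximal torque jumps from $(0,11)^\top$ to $(-4.6,-12)^\top$. Both currents give $m=165$.

*3) Exceptional models from saturation.* Consider a reluctance machine with $\psi_k=c_ki_k^\theta$, $c_k>0$ and $0<\theta<1$. Its linearization has $L_k=\theta\psi_k/i_k$ and $p_k=(1-\theta)\psi_k$. By (5), this model is exceptional at every operating point with $0<i_1<i_2$ and $\psi_1>\psi_2$.

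*4) The prototype of [7, Table 3].* Its no-load model is of the standard type above. Its model at 80 Nm has $(L_d,L_q,L_{\rm m})=(0.331,0.257,-0.067)$ mH, $\boldsymbol p=(0.229,0.058)^\top$ Wb and $\boldsymbol r$ on the $d$-axis. Here $\boldsymbol p\notin\mathbb E_1$, $\boldsymbol r\notin\mathbb E_2$, and $\boldsymbol r$ is not on a principal axis, so $\mathbb K_{\rm f}$ is not convex. This does not show that a gap occurs within the rated limits.

## Appendix

A point is said to *dominate* a mixture if its torque equals the mean torque and its values of $\|\boldsymbol i\|^2$, $\|\boldsymbol\psi\|^2$ (and $f^2$) do not exceed their means. Convexity of $\mathbb K$ (or $\mathbb K_{\rm f}$) means that every mixture is dominated. For a fixed mixture, dominating points are bounded independently of $\boldsymbol p$ and $\boldsymbol r$. Hence *the existence of a dominating point passes to limits of $\boldsymbol p$ and $\boldsymbol r$*, also under the condition $f\ge0$.

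### A. Derivation of the normal form (Theorem III.1)

*1) A complex square.* In principal axes,

$$m=\Delta i_1i_2+p_1i_2-p_2i_1,\qquad n=\Delta(L_1i_1^2-L_2i_2^2)+2L_1p_1i_1+2L_2p_2i_2+\|\boldsymbol p\|^2.$$

With $x_1:=\Delta i_1+p_1$ and $x_2:=\Delta i_2-p_2$, it follows that

$$x_1x_2=\Delta m-p_1p_2,\qquad L_1x_1^2-L_2x_2^2=\Delta n+L_2p_1^2-L_1p_2^2 .$$

Thus $z:=\sqrt{L_1}x_1+\jmath\sqrt{L_2}x_2$ satisfies $z^2=\Delta w+\zeta^2$. Since $|\zeta|^2=N>0$, the variable $y:=\bar\zeta z/\sqrt D$ is an invertible affine function of $\boldsymbol i$, and $y^2=W$. Its real part is

$$\xi:=\operatorname{Re}y=\Delta v+\|\boldsymbol p\|^2,\qquad v:=p_1i_1-p_2i_2,$$

and $\xi^2=\rho(w)$. Moreover $\xi-\xi_0=\Delta v+\boldsymbol p^\top\boldsymbol L\boldsymbol p/\Sigma$, so $\mathbb H=\{\operatorname{Re}y\ge\xi_0\}$ with $\xi_0>0$. On this half-plane, $y\mapsto y^2$ is injective with non-zero derivative. It maps each line $\operatorname{Re}y=\xi>0$ onto the parabola $\operatorname{Re}W=\xi^2-(\operatorname{Im}W)^2/(4\xi^2)$, which is the level set $\rho=\xi^2$. This proves (c).

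*2) A real square.* The identity

$$\ell:=a_0\|\boldsymbol i\|^2+b_0\|\boldsymbol\psi\|^2-2\sigma_0m=\frac\Sigma\Delta\big[(\xi-\xi_0)^2-\xi_0^2\big]\tag{10}$$

holds because both sides expand to $\Delta\Sigma v^2+2(\boldsymbol p^\top\boldsymbol L\boldsymbol p)v+b_0\|\boldsymbol p\|^2$. By (4), $\ell=\Delta N\|\boldsymbol i\|^2+b_0n-2\sigma_0m$. Therefore

$$\|\boldsymbol i\|^2-G=\frac{\|\boldsymbol\psi\|^2-F}{D}=\frac{\Sigma}{\Delta^2N}\big[(\xi-\xi_0)^2-(|\xi|-\xi_0)_+^2\big].$$

The bracket vanishes for $\xi\ge\xi_0$ and is positive otherwise. This proves (b).

*3) Convexity.* The function $\rho$ is convex, and it is smooth where it is positive. The function $g(\rho):=(\sqrt\rho-\xi_0)_+^2$ has the continuous, non-negative and non-decreasing derivative $(1-\xi_0/\sqrt\rho)_+$. This proves (a).

For later use, $G$ is *not affine on any non-trivial segment in $\{\rho>\xi_0^2\}$*. Indeed, $g$ is strictly convex and strictly increasing there. Hence $\rho$ would be constant on such a segment, but its level sets are parabolas. ∎

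### B. Proof of the convexity criterion (Theorem IV.1)

**Lemma B.1.** *Let $\boldsymbol p\ne\boldsymbol 0$ and $a_0b_0\le0$. For each $w=n+2\jmath\sqrt Dm$, there is $\boldsymbol i\in\mathbb H$ with torque $m$, $\|\boldsymbol i\|^2\le G(w)$ and $\|\boldsymbol\psi\|^2\le F(w)$. If $a_0b_0<0$ and $\rho(w)\le\xi_0^2$, both inequalities can be made strict.*

*Proof.* For $\rho(w)\ge\xi_0^2$, the first claim follows from Theorem III.1. On $\mathbb P:=\{\rho\le\xi_0^2\}$, both $G$ and $F$ are affine, and by (4),

$$\frac{\partial G}{\partial n}=-\frac{b_0}{\Delta N},\qquad\frac{\partial F}{\partial n}=\frac{a_0}{\Delta N}.\tag{11}$$

They are non-negative on the parabola $\partial\mathbb P$, where they equal squared norms. Hence they are non-negative on its convex hull $\mathbb P$.

The slopes (11) do not have opposite signs and are not both zero. So $n$ can be moved, at fixed $m$, such that neither function increases and one decreases at a constant rate. By non-negativity, this motion reaches $\partial\mathbb P$, where Theorem III.1 applies.

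If $a_0b_0<0$, both slopes are non-zero. By continuous differentiability, (11) also holds on $\partial\mathbb P$. A small step in $n$ from any $w\in\mathbb P$ then strictly decreases $G$ and $F$, and the first claim is applied at the new point. ∎

*(i)⇒(ii).* For $\boldsymbol p\ne\boldsymbol 0$, Theorem III.1(b) and Lemma B.1 give (8), which is a projection of a convex set. The case $\boldsymbol p=\boldsymbol 0$ is the limit of $(p_1,p_2)=(\varepsilon,0)$.

*(ii)⇒(iii)⇒(iv).* The first implication follows from Section II-C. The second holds because the relaxed value of (2) is convex in $\tau$.

*(iv)⇒(i).* Suppose $a_0,b_0>0$. By (10), $\ell$ is minimal exactly on $\partial\mathbb H$. By (1),

$$\frac{\omega^2}{b_0}\,\ell=\|\boldsymbol u\|^2+\kappa\|\boldsymbol i\|^2-\gamma m,\qquad \kappa:=R^2\Big(\frac{\omega^2}{\omega_0^2}-1\Big),\quad\gamma:=2R\omega+\frac{2\omega^2\sigma_0}{b_0}.\tag{12}$$

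Fix $\omega>\omega_0$, so that $\kappa>0$. Choose $\hat u$ so large that the voltage ellipse meets $\partial\mathbb H$ in two points $\boldsymbol i^A\ne\boldsymbol i^B$. Choose $\hat\imath$ so large that the current circle encloses the ellipse.

On $\mathbb S$, (12) gives $\kappa\|\boldsymbol i\|^2\ge\gamma m+\text{const}$, with equality exactly at $\boldsymbol i^A$ and $\boldsymbol i^B$. These two points have different torques. Otherwise they would share $\|\boldsymbol i\|$, then $\|\boldsymbol\psi\|$ by (1), and hence $w$, contrary to Theorem III.1(c). So $V$ touches an affine minorant at exactly two torques and is not convex. ∎

### C. Root selection, continuity and jumps (Theorems IV.3 and IV.4)

**Lemma C.1.** *Let $a_0b_0<0$.*

*(a) For $\boldsymbol i\notin\operatorname{int}\mathbb H$, some current with the same torque has strictly smaller current and flux magnitudes.*

*(b) For two distinct currents with equal torque, some current with this torque has $\|\boldsymbol i\|^2$ and $\|\boldsymbol\psi\|^2$ strictly below their averages over the two.*

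*Proof.* (a) Apply Lemma B.1 at $w(\boldsymbol i)$. Strictness comes from Theorem III.1(b) outside $\mathbb H$, and from the last claim of the lemma on $\partial\mathbb H$.

(b) Apply Lemma B.1 at the midpoint of the two values of $w$, and use convexity. If one current is outside $\mathbb H$, strictness comes from Theorem III.1(b). Otherwise the two values of $w$ differ. If their midpoint is in $\mathbb P$, the lemma gives strictness. If not, $G$ and $F$ are not affine on the segment, so they lie strictly below their averages at the midpoint. ∎

*1) Root selection.* At a KKT point $\boldsymbol i^\star\in\operatorname{int}\mathbb H$, the Lagrangian is a machine quadric (3) and is stationary. By Theorem III.1(b), (c), the convex function $aG+bF-2\sigma m+d$ is stationary at $w(\boldsymbol i^\star)$, hence minimal there. By Theorem III.1(b), $\boldsymbol i^\star$ minimizes the Lagrangian on $\mathbb R^2$. Complementary slackness now gives Theorem IV.3(a).

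On the curve $m=\tau$, each of the three strategies minimizes $a\|\boldsymbol i\|^2+b\|\boldsymbol\psi\|^2$ with $a,b\ge0$ not both zero. A minimizer exists by coercivity. By Lemma C.1, it is unique and lies in $\operatorname{int}\mathbb H$. There $\nabla m\ne\boldsymbol 0$, so the minimizer is a KKT point, and the KKT points in $\operatorname{int}\mathbb H$ are exactly the intersections with the hyperbola. Together with (a), this proves Theorem IV.3(b). ∎

*2) Continuity.* Two facts hold for every machine satisfying Assumption II.1.

First, $m=(x_1x_2+p_1p_2)/\Delta$ has no local extremum, so it maps neighborhoods onto neighborhoods.

Second, both constraints are strictly convex, since $\det(R\boldsymbol I_2+\omega\boldsymbol J\boldsymbol L)=R^2+\omega^2D>0$. Thus $\mathbb S$, if non-empty, is a single point or the closure of its strictly feasible points. Strictly feasible points remain feasible for nearby parameters. Consequently, along convergent parameters, *every accumulation point of optimal references minimizes $|m-m_{\rm ref}|$ on the limiting set $\mathbb S$.*

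Let $a_0b_0<0$. Since $m(\mathbb S)$ is a compact interval, all minimizers of $|m-m_{\rm ref}|$ have the same torque $\tau$. By Lemma C.1 and (1), the optimal reference $\boldsymbol i^\star$ is unique and lies in $\operatorname{int}\mathbb H$.

Along convergent parameters the references $\boldsymbol i_k$ are bounded. Suppose that a subsequence tends to $\boldsymbol i'\ne\boldsymbol i^\star$. Then $\boldsymbol i'\in\mathbb S$ and $m(\boldsymbol i')=\tau$. Lemma C.1(b) and (1) give a strictly feasible $\boldsymbol i''$ with torque $\tau$ and $\|\boldsymbol i''\|<\|\boldsymbol i'\|$. By the first fact, there are $\boldsymbol i_k''\to\boldsymbol i''$ with $m(\boldsymbol i_k'')=m(\boldsymbol i_k)$. For large $k$ they are feasible and have smaller norm than $\boldsymbol i_k$, a contradiction. This proves Theorem IV.4(a).

*3) The jump.* Let $a_0,b_0>0$. At $\omega=\omega_0$, (12) holds with $\kappa=0$ and $\gamma=2\omega_0^2(\sqrt{a_0b_0}+\sigma_0)/b_0$, which is non-zero by (4). Choose $\hat u$, $\hat\imath$, $\boldsymbol i^A$, $\boldsymbol i^B$ as in Appendix B, now at $\omega_0$ and with the ellipse strictly inside the circle.

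By (12), $\gamma m$ is maximal on $\mathbb S$ exactly at $\boldsymbol i^A$ and $\boldsymbol i^B$. These points share $m$ and $\|\boldsymbol u\|$ but not $w$, so by (1) their flux magnitudes differ. Let $\boldsymbol i^A$ have the smaller one. Choose $m_{\rm ref}$ with the sign of $\gamma$ and beyond all torques in the current disc. As $\omega\to\omega_0$, the optimal references can then accumulate only at $\boldsymbol i^A$ and $\boldsymbol i^B$.

The line $\partial\mathbb H$ has direction $(p_2,p_1)^\top$. Along it, $m$ is a quadratic polynomial with leading coefficient $\Delta p_1p_2\ne0$. It takes equal values at $\boldsymbol i^A\ne\boldsymbol i^B$, so its derivative is non-zero at both.

Suppose $\omega_k\downarrow\omega_0$ and $\boldsymbol i_k\to\boldsymbol i^B$. Then there are $\boldsymbol i_k'\in\partial\mathbb H$ with $\boldsymbol i_k'\to\boldsymbol i^A$ and $m(\boldsymbol i_k')=m(\boldsymbol i_k)$. By (12), the voltage magnitude of $\boldsymbol i_k'$ at speed $\omega_0$ is at most that of $\boldsymbol i_k$. Passing to $\omega_k$ adds

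$$2R(\omega_k-\omega_0)m+(\omega_k^2-\omega_0^2)\|\boldsymbol\psi\|^2$$

to $\|\boldsymbol u\|^2$. For large $k$, this term is strictly smaller for $\boldsymbol i_k'$. Hence $\boldsymbol i_k'$ is strictly feasible and has extremal torque, which contradicts the first fact. The limit from above is therefore $\boldsymbol i^A$. Exchanging the two points shows that the limit from below is $\boldsymbol i^B$. ∎

### D. Machines with a field winding (Theorem IV.5)

Convexity implies exactness as in Section II-C. Conversely, a point of $\operatorname{conv}\mathbb K_{\rm f}\setminus\mathbb K_{\rm f}$ prescribes a torque and three bounds which are feasible only for the relaxation. It remains to characterize convexity.

*1) The Lagrangian.* Put $\boldsymbol e:=\boldsymbol p+f\boldsymbol r$, $\alpha:=a+bL_1^2$ and $\beta:=a+bL_2^2$. Then

$$\mathfrak L:=a\|\boldsymbol i\|^2+b\|\boldsymbol\psi\|^2+cf^2-2\sigma m=\boldsymbol i^\top\boldsymbol M\boldsymbol i+2\boldsymbol l^\top\boldsymbol i+b\|\boldsymbol e\|^2+cf^2,$$

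$$\boldsymbol M:=\begin{bmatrix}\alpha&-\sigma\Delta\\-\sigma\Delta&\beta\end{bmatrix},\qquad\boldsymbol l:=\begin{pmatrix}bL_1e_1+\sigma e_2\\bL_2e_2-\sigma e_1\end{pmatrix}.$$

Define $B(\boldsymbol e,\boldsymbol e'):=\beta e_1e_1'+\alpha e_2e_2'-\sigma\Delta(e_1e_2'+e_2e_1')$. If $\boldsymbol M>0$, then $B$ is positive definite, and expansion of $b\|\boldsymbol e\|^2-\boldsymbol l^\top\boldsymbol M^{-1}\boldsymbol l$ gives the factorization

$$\boxed{\ \min_{\boldsymbol i}\mathfrak L=cf^2+k\,B(\boldsymbol e,\boldsymbol e),\qquad k:=\frac{ab-\sigma^2}{\det\boldsymbol M}\ }\tag{13}$$

The minimizer in $\boldsymbol i$ is unique and smooth in the parameters. By the envelope theorem, it satisfies

$$(\|\boldsymbol i\|^2,\ \|\boldsymbol\psi\|^2,\ -2m)=\nabla_{(a,b,\sigma)}\big[k\,B(\boldsymbol e,\boldsymbol e)\big].\tag{14}$$

Let $a,b\ge0$ be not both zero, and let $\boldsymbol M\ge0$. Write $\alpha=t^2\beta$ and $\sigma\Delta=\theta t\beta$, where $1\le|t|\le L_1/L_2$ and $0\le\theta\le1$. With $\pi(t):=(p_1-tp_2)(r_1-tr_2)$,

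$$B(\boldsymbol p,\boldsymbol r)=\tfrac\beta2\big[(1+\theta)\pi(t)+(1-\theta)\pi(-t)\big].\tag{15}$$

The matrix $\boldsymbol M$ is singular exactly for $\theta=1$. In that case its kernel is spanned by $(1,t)^\top$, $b=\sigma(t^2-1)/(t\Sigma)$, and

$$l_1+tl_2=-\frac{\sigma(L_1+t^2L_2)}{t\Sigma}\,(e_1-te_2).\tag{16}$$

Note that $e_1-te_2$ has the sign of $e_1$ on $\operatorname{int}\mathbb E_1$, and the sign of $-te_2$ on $\operatorname{int}\mathbb E_2$.

*2) Sufficiency.* By the limit argument, $\boldsymbol p$ and $\boldsymbol r$ may be taken in the interior of the cone in cases (a) and (b). In case (c), $\boldsymbol p$ is already interior to one of the cones.

The set $\operatorname{conv}\mathbb K_{\rm f}$ is closed, because the trace of the moment matrix is at most $1+s_1+s_3$. Take any of its points and lower $s_1,s_2,s_3$ equally until the boundary is reached. A supporting hyperplane there yields $(a,b,c,\sigma)\ne0$ with $a,b,c\ge0$. The boundary point comes from a mixture supported on the set $Z$ of global minimizers of $\mathfrak L$. It suffices to dominate this mixture. Since $\mathfrak L$ is bounded below, $\boldsymbol M\ge0$.

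If $a=b=0$, then $\sigma=0$, $c>0$ and $Z=\{f=0\}$. Theorem IV.1 applies.

Otherwise $\boldsymbol M>0$. Indeed, for singular $\boldsymbol M$, (16) with $\boldsymbol e=\boldsymbol p$ would make $\mathfrak L$ unbounded below. By (13), $Z$ is a single point, and nothing is to be shown, unless

$$c+kB(\boldsymbol r,\boldsymbol r)=0\qquad\text{and}\qquad kB(\boldsymbol p,\boldsymbol r)=0.\tag{17}$$

Suppose that (17) holds with $k\ne0$. Then $k<0$, hence $\sigma\ne0$, and $B(\boldsymbol p,\boldsymbol r)=0$. In cases (a) and (b) this contradicts (15). In case (c) it contradicts $B(\boldsymbol p,\boldsymbol r)=-\sigma\Delta(p_1r_2+p_2r_1)\ne0$.

So $k=0$, and $Z$ is a line parametrized by $f$. On it, (14) gives

$$(\|\boldsymbol i\|^2,\|\boldsymbol\psi\|^2,m)=(b,a,\sigma)\,h(f),\qquad h(f):=B(\boldsymbol e,\boldsymbol e)/\det\boldsymbol M.$$

Let $\varphi:=\langle f^2\rangle^{1/2}\ge|\langle f\rangle|$. Since $h$ is a convex quadratic polynomial,

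$$h(\langle f\rangle)\le\langle h\rangle\le\max\{h(\varphi),h(-\varphi)\}.$$

Thus $h(f)=\langle h\rangle$ for some $|f|\le\varphi$, and this point of $Z$ dominates the mixture.

*3) The constraint $f\ge0$.* Take $\boldsymbol p,\boldsymbol r$ interior to the same convex half, so that $B(\boldsymbol p,\boldsymbol r)>0$ by (15). Repeat step 2 with the closed convex set generated by mixtures with $\langle f\rangle\ge0$. This constraint is strictly feasible. Hence it has a multiplier $\nu\ge0$ with $\nu\langle f\rangle=0$, and the mixture is supported on the minimizers of $\mathfrak L-2\nu f$.

If $a=b=0$, then $f=\nu/c$ on this support, and complementarity gives $f=0$. Otherwise $\boldsymbol M>0$ as before, and a unique minimizer has $f=\langle f\rangle\ge0$. In the remaining case, the second equation in (17) becomes $kB(\boldsymbol p,\boldsymbol r)=\nu$. The two equations give $k\le0$ and $k\ge0$, so $k=0$. The linear coefficient of $h$ is positive, so $\langle h\rangle\le h(\varphi)$. The dominating $f$ can therefore be chosen in $[\langle f\rangle,\varphi]$.

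*4) Necessity for dependent vectors.* Let $\mathbb K_{\rm f}$ be convex. For $a,b,c>0$, the image of $Z$ under $(m,\|\boldsymbol i\|^2,\|\boldsymbol\psi\|^2,f^2)$ is a face of $\mathbb K_{\rm f}$ and must be convex.

Let $\boldsymbol p=\eta\boldsymbol r$. If $\boldsymbol r\in\mathbb E_1\cup\mathbb E_2$, then (a) or (b) holds. Otherwise take $(a,b,\sigma)=(a_0,b_0,\sigma_0)$ and $c_0:=\Sigma\xi_0^2/\Delta$, all computed from $\boldsymbol r$, so that $a,b,c_0>0$. By (10) and homogeneity,

$$\min_{\boldsymbol i}\mathfrak L=cf^2-c_0(\eta+f)^2.$$

For $\eta+f\ne0$, the minimizing currents form the line $\partial\mathbb H$ of the magnet flux $(\eta+f)\boldsymbol r$. The image of this line is not convex, because $w$ maps it linearly onto a parabola.

If $\eta\ne0$, choose $c=2c_0$. The only minimizing field current is $f=\eta$, and the face is such an image. If $\eta=0$, choose $c=c_0$. By the symmetry $(\boldsymbol i,f)\mapsto-(\boldsymbol i,f)$, the section $s_3=1$ of the face is such an image. Both cases contradict convexity.

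*5) Necessity for independent vectors.* Fix $\sigma\in\{1,-1\}$ and let

$$\Lambda:=\{(a,b)\mid a,b>0,\ ab<1,\ \alpha\beta>\Delta^2\}.$$

Since $\alpha\beta\ge ab\,\Sigma^2>ab\,\Delta^2$, each ray of the open quadrant meets $\Lambda$ in a non-empty interval with continuously varying ends. So $\Lambda$ is connected. On it, $\boldsymbol M>0$ and $k<0$. The function $B_\sigma:=B(\boldsymbol p,\boldsymbol r)$ is affine in $(a,b)$, with gradient

$$\boldsymbol g=(p_1r_1+p_2r_2,\ \ L_2^2p_1r_1+L_1^2p_2r_2),$$

which does not depend on $\sigma$. If $\boldsymbol g=\boldsymbol 0$, then $p_1r_1=p_2r_2=0$, which is case (c). Assume $\boldsymbol g\ne\boldsymbol 0$.

Suppose that $B_\sigma$ vanishes at a point of $\Lambda$, and choose $c=-kB(\boldsymbol r,\boldsymbol r)>0$ there. Then (17) holds, and $Z$ is a line parametrized by $f$. The midpoint of the images of $f=1$ and $f=-1$ lies in the face and has $s_3=1$. It must therefore be one of these two images, so they coincide. But by (14), their components $(\|\boldsymbol i\|^2,\|\boldsymbol\psi\|^2)$ differ by $4k\boldsymbol g\ne\boldsymbol 0$.

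Hence $B_\sigma$ has a constant sign $\epsilon_\sigma$ on $\Lambda$. The closure of $\Lambda$ contains $(a,0)$ and $(0,b)$ for all large $a$ and $b$. So both components of $\epsilon_\sigma\boldsymbol g$ are non-negative, and $\epsilon_1=\epsilon_{-1}$.

On the boundary arc $\alpha\beta=\Delta^2$, (15) reads $B_\sigma=\beta\pi(t)$, where $t$ has the sign of $\sigma$. It follows that $\epsilon_1\pi(t)\ge0$ for all $1<|t|<L_1/L_2$. By independence, $\pi$ is a non-zero polynomial without a double root. It therefore has no root in this range, i.e. $\boldsymbol p,\boldsymbol r\in\mathbb E_1\cup\mathbb E_2$. If they lay in different double cones, $\pi(t)$ and $\pi(-t)$ would have opposite signs. Thus (a) or (b) holds. ∎
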